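# A Descent Framework for Perturbed Augmented Lagrangian Methods with Applications to Proximal, Smoothed, Truncated and Linearized Variants

Claude

*Autonomous unpublished manuscript*

**Abstract** The perturbed augmented Lagrangian framework of Izmailov and Solodov gives local linear convergence under second-order sufficiency alone, provided the perturbations of the subproblems are negligible compared with the current error. We remove this smallness requirement while keeping the classical multiplier update. The squared perturbation and the squared primal step need only be bounded by a multiple of the decrease of the augmented Lagrangian, plus a fraction of the squared optimality residual. The multiple is arbitrary if the penalty parameter is proportionally large, and this order is sharp. For data with locally Lipschitz derivatives, we prove local R-linear convergence under an error bound and a quadratic lower bound for the augmented Lagrangian. These two conditions follow from second-order sufficiency, involve no constraint qualification, and allow nonisolated primal and dual solutions. They are also necessary for our convergence estimate. With bounded penalty parameters, the only localization condition is a fixed bound on the primal steps; unbounded ones also require a computable bound on the dual steps. For a large fixed penalty parameter, the framework covers proximal and smoothed methods with any fixed proximal weight, methods with a bounded number of inner gradient steps, and a linearized method.

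**Keywords** Augmented Lagrangian · Proximal method of multipliers · Smoothing · Linearization · Sufficient decrease · Error bound · Nonisolated solutions · Linear convergence

**Mathematics Subject Classification** 90C30 · 90C26 · 65K05

## 1 Introduction

This paper concerns the local behavior of multiplier methods for the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ g(x)\le 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$ have Lipschitz-continuous first derivatives near a stationary point $\bar x$.

Write $F=(h,g)$, $y=(\lambda,\mu)$ and $u=(x,y)$, and let $\pi$ be the projection onto $Y=\mathbb R^l\times\mathbb R^m_+$. The Lagrangian of (1) is $L(u)=f(x)+\langle y,F(x)\rangle$. The augmented Lagrangian with penalty parameter $c>0$ is

$$L_c(u)=f(x)+\frac1{2c}\left(\|\pi(y+cF(x))\|^2-\|y\|^2\right). \tag{2}$$

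From an iterate $u^k=(x^k,y^k)$, an augmented Lagrangian method finds $x^{k+1}$ by approximately minimizing $L_{c_k}(\cdot,y^k)$, or a modification of it, and then sets

$$y^{k+1}=\pi\big(y^k+c_kF(x^{k+1})\big). \tag{3}$$

We denote the primal step and the perturbation of the subproblem by

$$d^k=x^{k+1}-x^k,\qquad \omega^k=\nabla_xL_{c_k}(x^{k+1},y^k). \tag{4}$$

The natural residual of the Karush–Kuhn–Tucker (KKT) system at $u^k$, defined in Section 2, is denoted by $R_k$.

We first recall what is known. The classical local theory [2] assumes the linear independence constraint qualification (LICQ), strict complementarity and the second-order sufficient condition (SOSC). Fernández and Solodov [6] showed that SOSC is enough. This was extended to Lipschitzian derivatives in [8], to noncritical multipliers of equality constraints in [10], and to composite problems in [7]. A different approach, based on strong second-order sufficiency, is developed in [16].

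The closest work to ours is that of Izmailov and Solodov [11], who treat modifications of the method as perturbations of it. Their result under SOSC alone, [11, Theorem 3.3], gives local linear convergence for large $c_k$ if, in our notation,

$$\omega^k=o(R_k),\qquad \|d^k\|\le\Sigma R_k,\qquad c_k\|x^{k+1}-\bar x\|^2\le\Sigma\big(\|y^{k+1}-y^k\|+1\big)R_k. \tag{5}$$

Here $\Sigma$ is a constant, and the first relation is understood as $c_k\to+\infty$ and $u^k$ approaches the KKT point in question. The last condition involves the unknown $\bar x$. The first admits the proximal term of [15], whose weight is $1/c_k$. In general it excludes a proximal weight independent of $c_k$, linearization of the data, and a few gradient steps per subproblem. In all these cases $\omega^k$ can be of the same order as $R_k$, however large $c_k$ is.

Perturbations of that size have been handled under other assumptions. For convex problems one can use monotonicity; see, e.g., [4]. For nonconvex problems with nonlinear constraints, the usual technique bounds the dual step by primal quantities and builds a Lyapunov function from $L_c$. It rests on surjectivity of the constraint Jacobian [3, 13, 19], and the first-order method of [20] also uses a regularity condition on the linearized constraints. For particular alternating direction schemes, [18] assumes strong second-order sufficiency, while [12] assumes a subtransversality condition that permits nonunique multipliers.

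We show that large perturbations need neither convexity nor regularity of the constraints. For a constant penalty parameter $c$, we replace (5) by $\|d^k\|\le\delta$, with a small fixed $\delta$, and the computable test

$$\|\omega^k\|^2+\|d^k\|^2\le\Theta\big(L_c(x^k,y^k)-L_c(x^{k+1},y^k)\big)+\eta R_k^2. \tag{6}$$

Any $\eta\in[0,1)$ and $\Theta\ge1$ are allowed, provided $c\ge\Theta/\kappa$, where $\kappa>0$ depends only on the problem and on $\eta$. Our main result, Theorem 3.1, also treats variable and unbounded $c_k$, under a computable bound on the dual steps. It covers the sequences of [11, Theorem 3.3], and it replaces SOSC by two weaker conditions that are necessary for its conclusion.

There are three limitations. For large perturbations the rate obtained is R-linear rather than Q-linear. In the applications, the neighborhood of convergence depends on $c$. Existence of admissible steps is proved here only for constant $c$.

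The Lyapunov argument follows the pattern of [3, 13, 19]. Adding a squared residual to $L_c$ goes back to [5], and combining descent with an error bound goes back to [14]. The role of LICQ is taken over by an estimate of the dual step that holds for arbitrary constraints (Lemma 2.2). We derive it from a variant of Stewart's bound on scaled projections [17].

Section 2 contains the assumptions and this estimate, and Section 3 presents the framework. Sections 4, 5 and 6 treat proximal and smoothed methods, truncated methods, and the linearized method, respectively. Necessity of the assumptions is also proved in Section 6.

Norms are Euclidean, $B(u,\varepsilon)$ is the closed ball with center $u$ and radius $\varepsilon$, and $Y^\circ=\{0\}\times\mathbb R^m_-$ is the polar cone of $Y$.

## 2 Preliminaries

The KKT points of (1) are the zeros of the residual

$$R(u)=\big\|\big(\nabla_xL(u),\ y-\pi(y+F(x))\big)\big\|,$$

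and $R_k=R(u^k)$. Our *standing assumption* is that $\bar u=(\bar x,\bar y)$ is a KKT point and that $f$ and $F$ have Lipschitz-continuous derivatives near $\bar x$.

Put $\bar f=f(\bar x)$, and fix a closed ball around $\bar u$ on which this smoothness holds. Let $U^*$ be the set of KKT points in this ball with $f(x)=\bar f$, and let $D(u)=\operatorname{dist}(u,U^*)$. The set $U^*$ is closed.

Define $y_c(u)=\pi(y+cF(x))$ and $r_c(u)=(y_c(u)-y)/c$. Completing the square gives

$$L_c(u)=\min_{s\in Y^\circ}\Big\{f(x)+\langle y,F(x)-s\rangle+\frac c2\|F(x)-s\|^2\Big\}. \tag{7}$$

The minimum is attained at $s=F(x)-r_c(u)$, which satisfies $\langle y_c(u),s\rangle=0$. Hence $L_c$ is concave in $y$ and nondecreasing in $c$, and

$$L_c(u)=L(x,y_c(u))-\frac c2\|r_c(u)\|^2,\qquad \nabla_xL_c(u)=\nabla_xL(x,y_c(u)),\qquad \nabla_yL_c(u)=r_c(u). \tag{8}$$

Since $y_c(u)=\pi(y_c(u)+s)$ and $\pi$ is nonexpansive,

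$$R(x,y_c(u))^2\le\|\nabla_xL_c(u)\|^2+\|r_c(u)\|^2. \tag{9}$$

There are a constant $M\ge1$ and a neighborhood of $\bar u$, both independent of $c\ge1$, on which $R$ is $M$-Lipschitz, $\nabla L_c$ is $Mc$-Lipschitz, and

$$R(u)\le MD(u),\qquad |L_c(u)-\bar f|\le McD(u)^2, \tag{10}$$

$$\|y_c(u)-y\|\le cR(u),\qquad \|\nabla_xL_c(u)\|\le McR(u), \tag{11}$$

$$L(u)\le\bar f+MD(u)^2\quad\text{if } y\in Y. \tag{12}$$

Indeed, (10) holds because $R=0$, $\nabla L_c=0$ and $L_c=\bar f$ on $U^*$. The estimates (11) follow from (8) and the scalar inequality $|\min\{s,ct\}|\le c|\min\{s,t\}|$. For (12), take a projection $\hat u=(\hat x,\hat y)$ of $u$ onto $U^*$ and write

$$L(u)-\bar f=\big(L(x,\hat y)-L(\hat x,\hat y)\big)+\langle y-\hat y,F(x)-F(\hat x)\rangle+\langle y,F(\hat x)\rangle .$$

The first two terms are $O(D(u)^2)$, and the last is nonpositive.

Our two conditions on the problem are the following.

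**(A1)** There is $\ell\ge1$ such that $D(u)\le\ell R(u)$ for all $u$ near $\bar u$.

**(A2)** There is $K>0$ such that, for every sufficiently large $c$,

$$L_c(u)\ge\bar f-\frac Kc\,D(u)^2$$

for all $u$ in a neighborhood of $\bar u$, which may depend on $c$.

To compare them with SOSC, let $\mathcal M(\bar x)$ be the set of multipliers at $\bar x$. Let $C(\bar x)$ be the critical cone: the set of $\xi$ with $h'(\bar x)\xi=0$ and $g_i'(\bar x)\xi\le0$ for all active $i$, with equality when $\bar\mu_i>0$. As in [11], SOSC means that

$$\langle H\xi,\xi\rangle>0\qquad\forall\,\xi\in C(\bar x)\setminus\{0\} \tag{13}$$

for every $H$ in the Clarke generalized Jacobian of $\nabla_xL(\cdot,\bar y)$ at $\bar x$.

We use two published consequences of SOSC. By [9, Corollary 1, Remark 1],

$$\|x-\bar x\|+\operatorname{dist}(y,\mathcal M(\bar x))=O(R(u))\quad\text{as } u\to\bar u. \tag{14}$$

By [8, Proposition 3.3(a), Remark 3.1], there are $c_*>0$ and $\gamma\in(0,2]$ such that

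$$L_{c_*}(x,\hat y)\ge\bar f+\gamma\|x-\bar x\|^2 \tag{15}$$

for all $x$ near $\bar x$ and all $\hat y\in\mathcal M(\bar x)$ near $\bar y$.

**Proposition 2.1** *Let the standing assumption hold.*

*(a) SOSC implies (A1) and (A2). Moreover, for all large $c$ and all $u$ in a neighborhood of $\bar u$ independent of $c$,*

$$L_c(u)\ge\bar f+\gamma\|x-\bar x\|^2-D(u)^2/c. \tag{16}$$

*(b) Without SOSC, (A2) holds if $L_{c_*}(x,\bar y)\ge\bar f$ for some $c_*>0$ and all $x$ near $\bar x$.*

*Proof* Let $c\ge2c_*$, let $r=r_c(u)$, and let $\hat u$ be a projection of $u$ onto $U^*$. For any $w\in\mathbb R^{l+m}$, (7) gives

$$\begin{aligned}L_c(u)&=\Big[f(x)+\langle w,r\rangle+\frac{c_*}2\|r\|^2\Big]+\langle\hat y-w,r\rangle+\Big[\langle y-\hat y,r\rangle+\frac{c-c_*}2\|r\|^2\Big]\\&\ge L_{c_*}(x,w)+\langle\hat y-w,r\rangle-D(u)^2/c.\end{aligned} \tag{17}$$

(a) By (14), the set $U^*$ coincides with $\{\bar x\}\times\mathcal M(\bar x)$ near $\bar u$, and (A1) holds. Taking $w=\hat y$ in (17) and using (15), we obtain (16), and hence (A2).

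(b) Fix $c$ and let $u\to\bar u$. Then $\hat u\to\bar u$, so $\bar\mu_i>0$ implies $\hat\mu_i>0$, and hence $g_i(\hat x)=0$. Therefore $y_{c_*}(\hat x,\bar y)=\bar y$ and $L_{c_*}(\hat x,\bar y)=\bar f$. Thus $\hat x$ is a local minimizer of $L_{c_*}(\cdot,\bar y)$, and $\nabla_xL(\hat x,\bar y)=0$. It follows that the function $\langle\hat y-\bar y,F(\cdot)\rangle$ and its gradient vanish at $\hat x$, so

$$\langle\hat y-\bar y,F(x)\rangle=O\big(\|\hat y-\bar y\|\,\|x-\hat x\|^2\big)=o(D(u)^2).$$

The vector $s=F(x)-r\in Y^\circ$ is complementary to $y_c(u)$, which tends to $\bar y$. Hence $\langle\bar y,s\rangle=0$ for $u$ near $\bar u$, while $\langle\hat y,s\rangle\le0$. Consequently $\langle\hat y-\bar y,r\rangle\ge\langle\hat y-\bar y,F(x)\rangle$. Now (17) with $w=\bar y$ gives (A2) with $K=2$. □

For an example without SOSC, take $f=0$, $h(x)=(x_1,\,x_1(1+x_2))$ and $\bar u=0$. Here $U^*$ is locally given by $x_1=0$ and $\lambda_1+\lambda_2(1+x_2)=0$. Both left-hand sides are bounded in absolute value by $R(u)$, so (A1) holds, and (A2) follows from part (b). Neither the primal nor the dual solution is isolated, and $U^*$ is not a Cartesian product.

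We now turn to the dual step. The next lemma is a form of Stewart's bound [17], proved by his sign-pattern argument.

**Lemma 2.1** *For every matrix $J$ there is $\chi>0$ such that $\|TJ\xi\|\le\chi\|J^\top TJ\xi\|$ for all $\xi$ and all diagonal matrices $T$ with nonnegative entries.*

*Proof* The vector $TJ\xi$ lies in the closed cone of those $z$ for which $z_i(J\xi)_i\ge0$ for all $i$, and $z_i=0$ whenever $(J\xi)_i=0$. If $z$ is in this cone and $J^\top z=0$, then $\sum_iz_i(J\xi)_i=0$, which forces $z=0$. By compactness of the unit sphere, $\|z\|$ is bounded on the cone by a multiple of $\|J^\top z\|$. Only finitely many cones occur as $\xi$ varies. □

**Lemma 2.2** *Under the standing assumption, there is $M_1>0$ such that, for all $c>0$ and all $u$ and $\hat u\in U^*$ in a fixed neighborhood of $\bar u$,*

$$\|y_c(u)-y\|\le M_1\Big(\|\nabla_xL_c(u)\|+\|u-\hat u\|+c\big(\|x-\bar x\|+\|\hat x-\bar x\|\big)\|x-\hat x\|\Big).$$

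*Proof* Put $J=F'(\bar x)$, $y^+=y_c(u)$, $e=F(x)-F(\hat x)-J(x-\hat x)$, and

$$z=\pi\big(\hat y+cF(\hat x)+cJ(x-\hat x)\big).$$

We have $\hat y=\pi(\hat y+cF(\hat x))$, and $\pi$ acts componentwise by nondecreasing functions. Hence $z-\hat y=TJ(x-\hat x)$ for a nonnegative diagonal matrix $T$. Also $\|y^+-z\|\le\|y-\hat y\|+c\|e\|$. Lemma 2.1 therefore yields

$$\|y^+-\hat y\|\le\chi\|J^\top(y^+-\hat y)\|+(1+\chi\|J\|)\big(\|y-\hat y\|+c\|e\|\big).$$

By (8),

$$J^\top(y^+-\hat y)=\nabla_xL_c(u)-\nabla_xL(x,\hat y)+(J-F'(x))^\top(y^+-\hat y).$$

Near $\bar x$ we have $\chi\|J-F'(x)\|\le1/2$, so the contribution of the last term can be absorbed into the left-hand side of the preceding inequality. Finally,

$$\nabla_xL(x,\hat y)=O(\|x-\hat x\|),\qquad e=O\big((\|x-\bar x\|+\|\hat x-\bar x\|)\|x-\hat x\|\big),$$

and $\|y^+-y\|\le\|y^+-\hat y\|+\|u-\hat u\|$. □

## 3 Perturbed Augmented Lagrangian Methods: A Descent Framework

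Let $c_k\ge\bar c\ge1$ for all $k\ge0$, and put $c_{-1}=\bar c$. Fix $\Theta\ge1$ and $\eta\in[0,1)$. The multipliers are updated by (3). The point $x^{k+1}$ may be computed in any way, provided

$$\|\omega^k\|^2+\|d^k\|^2\le\Theta\big(L_{c_{k-1}}(u^k)-L_{c_k}(x^{k+1},y^k)\big)+\eta R_k^2, \tag{18}$$

$$\|d^k\|\le\delta. \tag{19}$$

For $c_k\equiv\bar c$, condition (18) is (6). When $c_k$ exceeds a prescribed level, we shall also require

$$\|y^{k+1}-y^k\|\le\sigma S_k,\qquad\text{where } S_k=\big(R_k^2+\|\omega^k\|^2+\|d^k\|^2\big)^{1/2}. \tag{20}$$

Set $\alpha=(1-\eta)/2$, $v^k=(x^{k+1},y^k)$, $r^k=(y^{k+1}-y^k)/c_k$, and

$$E_k=L_{c_{k-1}}(u^k)-\bar f,\qquad V_k=\Theta E_k+(1-\alpha)R_k^2 .$$

The following lemma does not use (A2), which will matter in Section 6.

**Lemma 3.1** *Let the standing assumption hold, and let $y^{k+1}$ be given by (3).*

*(a) Under (A1), for every $\hat c>0$, inequality (20) holds with $\sigma=\bar\sigma:=3\ell M_1$ whenever $c_k\le\hat c$ and both $\|u^k-\bar u\|$ and $\|d^k\|$ are small enough, depending on $\hat c$.*

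*(b) If (18) and (20) hold and $\sigma^2\Theta/c_k\le\alpha/4$, then*

$$V_{k+1}\le V_k-\frac\alpha2S_k^2. \tag{21}$$

*Proof* (a) Apply Lemma 2.2 with $u=v^k$ and with $\hat u$ a projection of $u^k$ onto $U^*$. Then $\|v^k-\hat u\|\le\ell R_k+\|d^k\|$, and we may assume that $\hat c(\|x^{k+1}-\bar x\|+\|\hat x-\bar x\|)\le1$. Hence

$$\|y^{k+1}-y^k\|\le M_1\big(\|\omega^k\|+2\ell R_k+2\|d^k\|\big)\le3\ell M_1S_k .$$

(b) Since $\Theta c_k\ge1$, (20) gives

$$\|r^k\|^2\le\Theta c_k\|r^k\|^2\le\frac\alpha4S_k^2. \tag{22}$$

Concavity in $y$, (8) and (9) give

$$L_{c_k}(u^{k+1})\le L_{c_k}(v^k)+c_k\|r^k\|^2,\qquad R_{k+1}^2\le\|\omega^k\|^2+\|r^k\|^2. \tag{23}$$

Combining these inequalities with (18), we obtain

$$V_{k+1}\le\Theta E_k+\eta R_k^2-\|\omega^k\|^2-\|d^k\|^2+(1-\alpha)\|\omega^k\|^2+\frac\alpha2S_k^2 .$$

As $\eta=1-2\alpha$, the right-hand side is at most $V_k-\alpha S_k^2+\alpha S_k^2/2$. □

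**Theorem 3.1** *Let $\bar u$ be a KKT point of (1), let $f$, $h$ and $g$ have Lipschitz-continuous derivatives near $\bar x$, and let (A1) and (A2) hold (as they do under SOSC). Let $\eta\in[0,1)$ and $\sigma>0$.*

*Then there exist $\kappa,\nu>0$ such that, for any $\Theta\ge1$ and any $\hat c\ge\bar c\ge\Theta/\kappa$, there are $\delta,C>0$ with the following property. Given $\varepsilon>0$, let $u^0$ be close enough to $\bar u$. Let $\{c_k\}\subset[\bar c,+\infty)$ be arbitrary, and let $\{u^k\}$ be any sequence satisfying (3), (18) and (19) for all $k$, and (20) for those $k$ with $c_k>\hat c$. Then $\{u^k\}$ stays in $B(\bar u,\varepsilon)$, converges to some $u^*\in U^*$, and*

$$\|u^k-u^*\|\le C\,(1+\nu/\Theta)^{-k/2}R_0\qquad\text{for all } k. \tag{24}$$

*Finite sequences satisfying the same conditions also stay in $B(\bar u,\varepsilon)$.*

*The rate is Q-superlinear if $c_k\to+\infty$, $d^k=O(R_k)$ and $\omega^k=o(R_k)$. It is Q-quadratic if, in addition, $1/c_k=O(R_k)$ and $\omega^k=O(R_k^2)$.*

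*Proof* Increasing $\sigma$ only weakens (20), so assume $\sigma\ge\bar\sigma$. Choose $\kappa\in(0,1]$ so that (A2) applies to all $c\ge1/\kappa$, and

$$\kappa\sigma^2\le\alpha/4,\qquad 4\kappa K\ell^2\le1 .$$

Choose $\delta$ so that (10), (12), (A1), and (A2) with $c=\bar c$, hold on $B(\bar u,2\delta)$. We also require that Lemma 3.1(a) applies when $\|u^k-\bar u\|\le\delta$ and $\|d^k\|\le\delta$. Then (20)–(23) hold whenever $u^k\in B(\bar u,\delta)$, regardless of the size of $c_k$.

Since $L_c$ is nondecreasing in $c$ and $\Theta\le\kappa\bar c$, (A2) gives

$$\Theta\big(L_c(u)-\bar f\big)\ge-\frac{D(u)^2}{4\ell^2}\qquad\forall\,c\ge\bar c,\quad\forall\,u\in B(\bar u,2\delta). \tag{25}$$

*Step 1: length of a step.* Let $u^k\in B(\bar u,\delta)$. By (25), (A1) and $\alpha\le1/2$, we have $V_k\ge R_k^2/4$. Moreover, $v^k\in B(\bar u,2\delta)$ and $D(v^k)^2\le2\ell^2(R_k^2+\|d^k\|^2)$. Applying (25) at $v^k$ in (18), and using $\eta\le1-\alpha$, we get

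$$\|\omega^k\|^2+\|d^k\|^2\le V_k+\tfrac12\big(R_k^2+\|d^k\|^2\big).$$

Hence $S_k^2\le2V_k+2R_k^2\le10V_k$. By (20),

$$\|u^{k+1}-u^k\|\le(1+\sigma)S_k\le4(1+\sigma)\sqrt{V_k}. \tag{26}$$

*Step 2: contraction.* Suppose that also $u^{k+1}\in B(\bar u,\delta)$. Since $y^{k+1}\in Y$, relations (23), (8), (12) and (A1) give

$$E_{k+1}\le L(u^{k+1})-\bar f+\frac{c_k}2\|r^k\|^2\le M\ell^2R_{k+1}^2+\frac{c_k}2\|r^k\|^2 .$$

By (22) and (23), $R_{k+1}^2\le2S_k^2$. Therefore

$$V_{k+1}\le(2M\ell^2\Theta+3)S_k^2\le5M\ell^2\Theta S_k^2 .$$

Together with (21), this yields

$$V_{k+1}\le q^2V_k,\qquad q=(1+\nu/\Theta)^{-1/2},\qquad \nu=\frac{\alpha}{10M\ell^2}. \tag{27}$$

*Step 3: induction.* By (10) and (A1), $V_0\le(\Theta M\bar c\ell^2+1)R_0^2$. Take $u^0$ so close to $\bar u$ that

$$\|u^0-\bar u\|+\frac{4(1+\sigma)\sqrt{V_0}}{1-q}\le\min\{\delta,\varepsilon\}.$$

Suppose that $u^0,\dots,u^k\in B(\bar u,\min\{\delta,\varepsilon\})$. Then $V_j\le q^{2j}V_0$ for $j\le k$ by (27), and summing (26) shows that $u^{k+1}$ lies in the same ball. So the whole sequence, finite or infinite, stays there. If it is infinite, summing (26) from $k$ onwards gives convergence and (24). The limit lies in $U^*$ because $D(u^k)\le2\ell\sqrt{V_k}\to0$.

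*Step 4: faster rates.* By (20) and (23),

$$R_{k+1}\le\|\omega^k\|+\sigma S_k/c_k.$$

Under the additional hypotheses $S_k=O(R_k)$, so $R_{k+1}=o(R_k)$ or $R_{k+1}=O(R_k^2)$, respectively. Furthermore,

$$R_k/M\le\|u^k-u^*\|\le(1+\sigma)\sum_{j\ge k}S_j=O(R_k).$$

Thus $\{u^k\}$ converges at the same rate as $\{R_k\}$. □

For bounded penalty parameters one can take $\hat c=\sup_kc_k$, and (20) disappears from the hypotheses. We next show that the steps allowed in [11, Theorem 3.3] belong to our framework.

**Proposition 3.1** *Let the standing assumption and SOSC hold, and let $\Sigma>0$. Then there are $\Theta\ge1$, $\sigma>0$ and $t\in(0,1]$ with the following property. If $\bar c$ is large enough and $u^k$ is close enough to $\bar u$, then every step satisfying (3), $\|\omega^k\|\le tR_k$ and the two inequalities in (5) satisfies (20), and (18) with $\eta=1/2$. Moreover,*

$$R_{k+1}\le(t+\sigma/\bar c)R_k,\qquad\|u^{k+1}-u^k\|\le(\Sigma+\sigma)R_k. \tag{28}$$

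*Proof* Apply Lemma 2.2 to $v^k$ and the projection $\hat u$ of $u^k$ onto $U^*$. Here $\hat x=\bar x$, so

$$\|y^{k+1}-y^k\|\le M_1\big(1+\ell+2\Sigma+\Sigma\|y^{k+1}-y^k\|\big)R_k .$$

If $M_1\Sigma R_k\le1/2$, this gives $\|y^{k+1}-y^k\|\le\sigma R_k$ with $\sigma=2M_1(1+\ell+2\Sigma)$. Hence (20) holds, and so does (28), by (9). In particular, $u^{k+1}$ is close to $\bar u$.

Let $\Theta=2/\gamma$. By (8), (12) and (A1), $L_{c_k}(v^k)\le\bar f+M\ell^2R_{k+1}^2$. With (16), this gives

$$\Theta\big(L_{c_{k-1}}(u^k)-L_{c_k}(v^k)\big)\ge2\|x^k-\bar x\|^2-\Theta\ell^2R_k^2/\bar c-\Theta M\ell^2R_{k+1}^2 .$$

Also $\|d^k\|^2\le2\|x^k-\bar x\|^2+2\ell^2R_{k+1}^2$. So (18) holds with $\eta=1/2$ whenever

$$t^2+\Theta\ell^2/\bar c+(\Theta M+2)\ell^2(t+\sigma/\bar c)^2\le1/2,$$

which is the case for small $t$ and large $\bar c$. □

Theorem 3.1 thus contains the convergence and rate assertions of [11, Theorem 3.3]. This includes the Q-linear rate for small $t$ and large $\bar c$, since (28) with $t+\sigma/\bar c\le1/2$ gives

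$$R_k/M\le\|u^k-u^*\|\le2(\Sigma+\sigma)R_k .$$

We do not reprove the existence assertion of that theorem.

The restrictions on the parameters in Theorem 3.1 are needed even under SOSC. The value $\eta=1$ would allow $x^{k+1}=x^k$ for every unconstrained problem. The next two examples concern $\Theta$ and condition (20).

**Example 3.1** Minimize $0$ subject to $x=0$, where $x\in\mathbb R$, and let $c_k\equiv c\ge4$. For any $t\ne0$, the sequence

$$\lambda^k=(-1)^kt,\qquad x^k=2(-1)^kt/c$$

satisfies (3). Here $|\omega^k|=|t|$, $|d^k|\le|t|$ and $L_c(u^k)-L_c(v^k)=4t^2/c$. So (18) holds with $\Theta=c/2$ and $\eta=0$, but the sequence does not converge. The order $\Theta=O(\bar c)$ is therefore sharp.

**Example 3.2** Minimize $x^2$ subject to $x^2=0$, with $\bar u=(0,0)$. Take $\lambda^0=0$, a small $x^0\ne0$, and

$$x^{k+1}=\frac{x^k}{4(k+2)},\qquad c_k=(x^{k+1})^{-2}.$$

Then $\lambda^k=k$, $\omega^k=x^k/2$ and $|d^k|\le|x^k|$. Also $L_{c_{k-1}}(u^k)\ge(x^k)^2$ and $L_{c_k}(v^k)\le(x^k)^2/32$. So (18) holds with $\Theta=2$ and $\eta=0$, while the multipliers diverge. Hence (20) cannot be omitted for unbounded $\{c_k\}$.

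In the rest of the paper, $c_k\equiv c$, and Theorem 3.1 is applied with $\bar c=\hat c=c$.

## 4 Local Convergence of Proximal and Smoothed Methods

For $\theta>0$, let $s_\theta:\mathbb R\to\mathbb R$ be continuously differentiable, and suppose that for some $\Gamma>0$ independent of $\theta$,

$$|s_\theta(\tau)s_\theta'(\tau)-\max\{0,\tau\}|\le\Gamma\theta\qquad\forall\,\tau\in\mathbb R.$$

This is one of the requirements on smoothing in [11, Section 5], where examples are given. Define $L_{c,\theta}$ by using $s_\theta$ in place of $\max\{0,\cdot\}$ in the last $m$ components of $\pi$ in (2), and put $L_{c,0}=L_c$. Then, for $x$ near $\bar x$,

$$\|\nabla_xL_{c,\theta}(u)-\nabla_xL_c(u)\|\le\Gamma_1\theta, \tag{29}$$

with $\Gamma_1$ independent of $c$ and $\theta$.

We consider steps satisfying conditions of sufficient decrease and relative error, in the spirit of [1]:

$$L_{c,\theta_k}(v^k)+a\|d^k\|^2\le L_{c,\theta_k}(u^k),\qquad\|\nabla_xL_{c,\theta_k}(v^k)\|\le b\|d^k\|+tR_k. \tag{30}$$

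Such steps arise from the proximal subproblem

$$\text{minimize } L_{c,\theta_k}(x,y^k)+a\|x-x^k\|^2. \tag{31}$$

Indeed, suppose that $x^{k+1}$ is no worse than $x^k$ in (31), and that the gradient of the objective at $x^{k+1}$ has norm at most $tR_k$. Then (30) holds with $b=2a$.

**Theorem 4.1** *Let the standing assumption, (A1) and (A2) hold, and let $a>0$, $b>0$ and $t\in[0,1)$ be arbitrary.*

*Then there is $\bar\theta>0$ such that, for every sufficiently large $c$, there is $\delta>0$ with the following property. If $u^0$ is close enough to $\bar u$, then any sequence satisfying (3), (19) and (30), with $\theta_k\in[0,\bar\theta R_k]$, converges R-linearly to a point of $U^*$. If $b\ge2a$, such sequences exist: one can take for $x^{k+1}$ any global solution of (31) restricted to $B(x^k,\delta)$.*

*Proof* Put $e_k=\Gamma_1\theta_k$. The mean-value theorem for $L_{c,\theta_k}-L_c$, together with (29) and the first inequality in (30), gives

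$$L_c(u^k)-L_c(v^k)\ge a\|d^k\|^2-e_k\|d^k\|\ge\frac a2\|d^k\|^2-\frac{e_k^2}{2a}. \tag{32}$$

Fix $t<t_1<t_2<1$, and let $\Gamma_1\bar\theta\le t_1-t$. Then $\|\omega^k\|\le b\|d^k\|+t_1R_k$. By Young's inequality,

$$\|\omega^k\|^2+\|d^k\|^2\le b_1\|d^k\|^2+t_2^2R_k^2,$$

where $b_1$ depends only on $b$, $t_1$ and $t_2$. In view of (32), condition (18) holds with

$$\Theta=\max\{1,2b_1/a\},\qquad\eta=t_2^2+\frac{\Theta(\Gamma_1\bar\theta)^2}{2a}.$$

These constants do not depend on $c$, and $\eta<1$ for small $\bar\theta$. Theorem 3.1 now gives convergence.

For existence, take also $c\ge8K/a$, and $\delta$ so small that (A2) holds on $B(\bar u,2\delta)$. Let $u^k\in B(\bar u,\varepsilon)$ with $\varepsilon\le\delta$, and let $x^{k+1}$ solve (31) over $B(x^k,\delta)$. It satisfies the first inequality in (30), and hence (32). Since $D(v^k)^2\le2D(u^k)^2+2\|d^k\|^2$, (A2) gives

$$\frac a4\|d^k\|^2\le L_c(u^k)-\bar f+\frac{2K}cD(u^k)^2+\frac{e_k^2}{2a}.$$

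The right-hand side tends to zero as $u^k\to\bar u$, so $\|d^k\|<\delta$ if $\varepsilon$ is small. Then $\nabla_xL_{c,\theta_k}(v^k)=-2ad^k$, and (30) holds. By Theorem 3.1 for finite sequences, the iterates remain in $B(\bar u,\varepsilon)$, so the construction can be continued indefinitely. □

For constant $c$, this extends [11, Theorem 4.3] from the proximal weight $1/c$ to any fixed weight, and from tolerances $o(R_k)$ to tolerances $tR_k$ with any $t<1$, for steps that decrease the objective of (31). Even exact steps lie outside the scope of (5). For $f(x)=x^2/2$ without constraints, they give $|\omega^k|=\frac{2a}{1+2a}R_k$ for every $c$.

## 5 Local Convergence of Truncated Methods

Condition (6) can serve as the stopping test of an inner method. Put $\varphi=L_c(\cdot,y^k)$ and $z^0=x^k$. Suppose that, whenever $(z^{j-1},y^k)$ is close enough to $\bar u$, the next inner iterate satisfies

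$$\begin{gathered}\varphi(z^j)+ac\|z^j-z^{j-1}\|^2\le\varphi(z^{j-1}),\qquad\|\nabla\varphi(z^j)\|\le bc\|z^j-z^{j-1}\|,\\ \|z^j-z^{j-1}\|\le b'\|\nabla\varphi(z^{j-1})\|,\end{gathered} \tag{33}$$

where $a,b>0$ do not depend on $c$, while $b'$ may. Since $\nabla\varphi$ is $Mc$-Lipschitz, the gradient method with steplength $1/(Mc)$ satisfies (33) with $a=M/2$ and $b=2M$. One cyclic sweep of such steps over any partition of the variables into blocks satisfies it with $a=M/2$ and $b=2M\sqrt n$.

The truncated method takes for $x^{k+1}$ the first $z^j$, $j\ge1$, that satisfies (6) with $\eta=1/2$, and then applies (3).

**Theorem 5.1** *Let the standing assumption, (A1) and (A2) hold, and let the inner method satisfy (33).*

*Then there is $\kappa>0$ such that, for every sufficiently large $c$, every $\Theta\in[\log c,\kappa c]$, and every $u^0$ close enough to $\bar u$, each inner loop of the truncated method stops after at most*

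$$N=\left\lceil\frac{6b^2}{a}\cdot\frac{c\log c}{\Theta}\right\rceil$$

*steps, and $\{u^k\}$ converges to some $u^*\in U^*$ with the estimate (24). In particular, $\Theta=\kappa c$ gives $N=O(\log c)$.*

*Proof* Take $\kappa$ from the proof of Theorem 3.1, so that $\kappa\le1$ and $\kappa K\le1/4$. For fixed $c$, (11) and the last two inequalities in (33) show inductively that $z^j-x^k=O(R_k)$ for $j\le N$. If $u^k$ is close enough to $\bar u$, these points therefore satisfy (19) and lie where (33) and (A2) apply. By Theorem 3.1 and induction on $k$, it suffices to show that the loop then stops within $N$ steps.

If $R_k=0$, then $z^1=z^0$ passes the test. Let $R_k>0$, and suppose that the test fails for $j=1,\dots,N$. Put

$$G_j=\varphi(z^0)-\varphi(z^j),\qquad P_j=\Theta G_j+R_k^2.$$

Since $\Theta\ge\log c$, we have $N\le ac\Theta/2$ for large $c$. By (33) and the Cauchy–Schwarz inequality,

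$$\|z^j-z^0\|^2\le\frac{jG_j}{ac}\le\frac\Theta2G_j\qquad(j\le N). \tag{34}$$

Failure of the test thus implies $\|\nabla\varphi(z^j)\|^2>P_j/2$. By (33),

$$P_j-P_{j-1}\ge\frac{a\Theta}{b^2c}\|\nabla\varphi(z^j)\|^2>\beta P_j,\qquad\beta=\frac{a\Theta}{2b^2c}.$$

Hence $P_{j-1}<e^{-\beta}P_j$, and $P_N>e^{\beta N}R_k^2\ge c^3R_k^2$.

On the other hand, (10), (A1), (A2) and (34) give

$$G_N\le Mc\ell^2R_k^2+\frac Kc\big(2\ell^2R_k^2+\Theta G_N\big).$$

Since $K/c\le K\Theta/c\le1/4$, we obtain $G_N\le2Mc\ell^2R_k^2$. Therefore $P_N\le(2M\ell^2c^2+1)R_k^2$, a contradiction for large $c$. □

## 6 Local Convergence of the Linearized Method, and Necessity of the Assumptions

The linearized method computes $d^k$ as the unique solution of the strongly convex problem

$$\text{minimize }\ \langle\nabla f(x^k),d\rangle+\frac1{2c}\big\|\pi\big(y^k+c(F(x^k)+F'(x^k)d)\big)\big\|^2+\frac\rho2\|d\|^2, \tag{35}$$

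sets $x^{k+1}=x^k+d^k$, and applies (3). For equality constraints, this is the method whose global convergence is analyzed in [13] under uniform LICQ.

Let $\Lambda$ be a Lipschitz constant of $\nabla_xL(\cdot,\bar y)$ near $\bar x$. Fix $\rho>\Lambda/2$, and put

$$a=\tfrac12(\rho-\Lambda/2),\qquad b=\rho+\Lambda+1,\qquad\Theta_0=\max\{1,(b^2+1)/a\}.$$

**Lemma 6.1** *Under the standing assumption alone, for every $c\ge1$ there is $C_1>0$ such that, for all $u^k$ close enough to $\bar u$, the linearized step satisfies $\|u^{k+1}-u^k\|\le C_1R_k$, and satisfies (6) with $\eta=0$ and every $\Theta\ge\Theta_0$.*

*Proof* Write $u=u^k$ and $d=d^k$. Let $\psi(d)$ be the convex function obtained from $L_c(x+d,y)$ by linearizing $f$ and $F$ at $x$, and put $z=\pi(y+c(F(x)+F'(x)d))$. Optimality in (35) means that

$$\nabla\psi(d)=\nabla_xL(x,z)=-\rho d.$$

Convexity of $\psi$ and (11) then give

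$$\psi(d)+\rho\|d\|^2\le\psi(0)=L_c(u),\qquad\rho\|d\|\le\|\nabla\psi(0)\|=\|\nabla_xL_c(u)\|\le McR_k.$$

Again by (11), $\|y^{k+1}-y\|\le c(R_k+M\|d\|)$. This proves the first assertion.

Let $e=F(x+d)-F(x)-F'(x)d=O(\|d\|^2)$. For fixed $c$, we have $d\to0$ and $z\to\bar y$ as $u\to\bar u$. The function $w\mapsto\|\pi(y+cw)\|^2/(2c)$ has the $c$-Lipschitz gradient $\pi(y+cw)$. Hence

$$\begin{aligned}L_c(x+d,y)-\psi(d)&\le L(x+d,z)-L(x,z)-\langle\nabla_xL(x,z),d\rangle+\frac c2\|e\|^2\\&\le\big(\Lambda/2+o(1)\big)\|d\|^2.\end{aligned}$$

So $L_c(u)-L_c(x+d,y)\ge a\|d\|^2$ for $u$ near $\bar u$. Since $\|y^{k+1}-z\|\le c\|e\|$, we also have

$$\|\omega^k\|=\|\nabla_xL(x+d,y^{k+1})\|\le(\rho+\Lambda+o(1))\|d\|\le b\|d\|.$$

These two estimates imply (6). □

**Theorem 6.1** *Under the standing assumption, and for any $\rho>\Lambda/2$, the following are equivalent.*

*(i) Conditions (A1) and (A2) hold.*

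*(ii) The conclusion of Theorem 3.1 holds for all $\eta\in[0,1)$ and $\sigma>0$.*

*(iii) For every sufficiently large $c$, there are $C>0$ and $q\in(0,1)$ such that, for every $u^0$ close enough to $\bar u$, the linearized method is well defined and $D(u^k)\le Cq^kD(u^0)$ for all $k$.*

*When they hold, in particular under SOSC, the sequences in (iii) converge R-linearly to points of $U^*$.*

*Proof* The implication (i)⇒(ii) is Theorem 3.1.

Assume (ii), and take $\eta=0$, $\Theta=\Theta_0$ and $c\ge\max\{1,\Theta_0/\kappa\}$. Choose $\varepsilon$ so small that Lemma 6.1 applies on $B(\bar u,\varepsilon)$ and yields (19) there. By induction, the linearized method generates an admissible sequence in this ball. Then (24) and (10) give (iii) and the last assertion.

Now assume (iii), and fix a large $c$. As long as the iterates are near $\bar u$, Lemma 6.1 and (10) give

$$\|u^{k+1}-u^k\|\le C_1R_k\le C_1MCq^kD(u^0).$$

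By induction, the iterates stay in any prescribed neighborhood of $\bar u$ if $u^0$ is close enough to $\bar u$. Since $R$ is $M$-Lipschitz, $R_{k+1}\le(1+MC_1)R_k$. Choose $N$ with $Cq^N\le1/2$. Then

$$D(u^0)\le D(u^N)+\|u^N-u^0\|\le\tfrac12D(u^0)+NC_1(1+MC_1)^NR_0 .$$

As $u^0$ is an arbitrary point near $\bar u$, this proves (A1).

Fix the resulting constant $\ell$, and put $\sigma=\bar\sigma$, $\eta=0$ and $\kappa=1/(8\bar\sigma^2)$. Let $c\ge1$ now be any value for which (iii) holds and $\Theta:=\kappa c\ge\Theta_0$. For $u^0$ close enough to $\bar u$, the iterates again stay close to $\bar u$. So every step satisfies (18) by Lemma 6.1, and (20) by Lemma 3.1(a).

Since $\sigma^2\Theta/c=\alpha/4$, Lemma 3.1(b) shows that $\{V_k\}$ is nonincreasing. By (iii) and (10), $V_k\to0$. Hence $V_0\ge0$, that is,

$$L_c(u^0)-\bar f\ge-\frac{R_0^2}{2\kappa c}\ge-\frac{M^2}{2\kappa}\cdot\frac{D(u^0)^2}c .$$

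This is (A2) with $K=M^2/(2\kappa)$, which does not depend on $c$. □

## 7 Conclusions

Local linear convergence of augmented Lagrangian methods does not require the perturbations of the subproblems to be small relative to the current error. For a large fixed penalty parameter and localized primal steps, it suffices that they pass the descent test (6). This holds under (A1) and (A2), and in particular under SOSC with no constraint qualification or strict complementarity. By Theorem 6.1, these two conditions are exactly what the resulting convergence estimate requires. The order of the bound $\Theta\le\kappa c$ is sharp, but we have not determined the best constant $\kappa$. Lemma 2.2 relies on the componentwise structure of the constraints, so an extension to nonpolyhedral cones would need a different argument.

## References

1. Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods. Math. Program. 137, 91–129 (2013)
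2. Bertsekas, D.P.: Constrained Optimization and Lagrange Multiplier Methods. Academic Press, New York (1982)
3. Bolte, J., Sabach, S., Teboulle, M.: Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence. Math. Oper. Res. 43, 1210–1232 (2018)
4. Chen, L., Li, X., Sun, D., Toh, K.-C.: On the equivalence of inexact proximal ALM and ADMM for a class of convex composite programming. arXiv:1803.10803 (2018)
5. Di Pillo, G., Grippo, L.: A new class of augmented Lagrangians in nonlinear programming. SIAM J. Control Optim. 17, 618–628 (1979)
6. Fernández, D., Solodov, M.V.: Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. SIAM J. Optim. 22, 384–407 (2012)
7. Hang, N.T.V., Sarabi, E.: Convergence of augmented Lagrangian methods for composite optimization problems. arXiv:2307.15627 (2023)
8. Izmailov, A.F., Kurennoy, A.S.: Abstract Newtonian frameworks and their applications. SIAM J. Optim. 23, 2369–2396 (2013)
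9. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V.: A note on upper Lipschitz stability, error bounds, and critical multipliers for Lipschitz-continuous KKT systems. Math. Program. 142, 591–604 (2013)
10. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V.: Local convergence of the method of multipliers for variational and optimization problems under the noncriticality assumption. Comput. Optim. Appl. 60, 111–140 (2015)
11. Izmailov, A.F., Solodov, M.V.: Perturbed augmented Lagrangian method framework with applications to proximal and smoothed variants. J. Optim. Theory Appl. 193, 491–522 (2022)
12. Lin, H., Yang, J., Chen, S., Ma, S.: Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172 (2026)
13. Liu, B., Deng, K., Wang, Z., Wen, Z.: A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates. arXiv:2608.19847 (2026)
14. Luo, Z.-Q., Tseng, P.: Error bounds and convergence analysis of feasible descent methods: a general approach. Ann. Oper. Res. 46, 157–178 (1993)
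15. Rockafellar, R.T.: Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math. Oper. Res. 1, 97–116 (1976)
16. Rockafellar, R.T.: Convergence of augmented Lagrangian methods in extensions beyond nonlinear programming. Math. Program. 199, 375–420 (2023)
17. Stewart, G.W.: On scaled projections and pseudoinverses. Linear Algebra Appl. 112, 189–193 (1989)
18. Xie, X., Yang, L., Li, Q.: Local convergence analysis of ADMM for nonconvex composite optimization. arXiv:2603.20751 (2026)
19. Xie, Y., Wright, S.J.: Complexity of proximal augmented Lagrangian for nonconvex optimization with nonlinear equality constraints. J. Sci. Comput. 86, 38 (2021)
20. Zhu, L., Li, J.: Nonconvex composite functional constraints via first-order augmented Lagrangian methods under local regularity. arXiv:2607.08954 (2026)
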